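# Counting factors with the most negative eigenvalue: a phase diagram for spatial functional principal component analysis of Gaussian images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang and Härdle (2019) subtract a local estimate of the noise variance from the diagonal of the inner product matrix of $I$ images with $n$ voxels. They then discard the eigenvalues that are smaller in magnitude than the most negative one. We ask when this rule finds the number of factors. We assume finitely many strong factors, Gaussian loadings and noise, a mean that is known or projected out, and $n$ polynomially larger than $I$. For white noise of variance $\sigma^2$, the answer depends on the index $\Delta=I^{1/6}n^{1/2}(I/n-r/\sigma^2)$, where $r$ is the bias of the variance estimate. Provided that $n\ge I^{5/3+\epsilon}$ or that $nr/(\sigma^2I)$ stays away from 1, the rule is consistent if and only if $\Delta\to-\infty$. The number of spurious factors has a limit law built from two independent Airy processes if $\Delta$ converges, and it diverges if $\Delta\to\infty$. Thus the rule needs the bias. Without it, the error probability tends to $1/2$ for $n\gg I^{7/3}$ and to 1 for $n\ll I^{7/3}$. The consistent phase and the phase with error probability $1/2$ persist, up to factors $I^\epsilon$ in their boundaries, when the noise variance changes across voxels and across finitely many groups of images.

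*Keywords:* Airy process; Functional principal component analysis; Number of factors; Phase transition

*MSC 2010:* 62H25, 60B20

## 1. Introduction

Images usually have many more voxels than there are subjects. Their functional principal components are therefore conveniently computed from the matrix of inner products between subjects [11,15]. Measurement errors inflate the diagonal of this matrix. Li et al. [17] correct it with the sample variances of the observations within small cubes of voxels, which they require to undersmooth.

Our question comes from a step in their analysis of brain images. The corrected matrix has negative eigenvalues. They use the most negative one as a gauge of the error and discard all eigenvalues of smaller magnitude, before applying an explained variance criterion. We call the truncation step the *mirror rule*. It needs no noise model, resampling or upper bound on the number of factors, and a similar device is Sibson's magnitude criterion in classical scaling [23]. But do the negative eigenvalues really mirror the positive noise eigenvalues?

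We know of no analysis of this rule. Procedures with guarantees locate the upper edge of the noise spectrum directly, for example by eigenvalue spacings [20] or by sign flips [12]. Tracy–Widom limits are available at single edges of Wishart matrices [10,21] and of multivariate variance component estimators [9]. The centered Wishart spectrum is symmetric to first order once $n/I\to\infty$ [2], and the matrix is close in total variation to a Gaussian one when $n\gg I^3$ [5,13]. These results do not settle the question. The mirror rule compares two edges, and the subtracted diagonal is random, biased and computed from the same noise. Its entries fluctuate on a scale larger than the one that decides the comparison.

We make three contributions. First, for white Gaussian noise we derive the phase diagram of the rule and the limit law of its error, outside a thin region described in Theorem 1. The noise spectrum is skewed upward and the bias pushes it down, and the rule is consistent only if the bias wins. Second, we establish two of the three phases for Gaussian noise whose variance depends on the voxel and on the group of the image. The main tool is an operator norm coupling with a Gaussian matrix, which is accurate at the edges for $n\gg I^{7/3}$ rather than $n\gg I^3$. Third, we translate the results into cube sizes. With the cubes prescribed in [17] and white noise, the rule is inconsistent in our model for curves and planar images. For three-dimensional images it can fail with too few subjects as well as with too many.

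Section 2 defines the rule and states the theorems. Section 3 applies them to the choice of cubes, and Section 4 lists what remains open. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Model and algorithm

Store the $i$th image as a vector in $\mathbb R^n$ and assume
$$Y_i=X_i+Z_i,\qquad X_i=\mu+\Phi\psi_i,\qquad i\in\{1,\dots,I\}.$$
The $L$ columns of $\Phi$ are the factors, $\psi_i$ contains the loadings, and $Z_i$ is noise. Let $Y,X,Z,\Psi$ be the matrices with rows $Y_i^\top,X_i^\top,Z_i^\top,\psi_i^\top$.

Partition the voxels into cubes of $q\ge2$ voxels each, where $q$ may depend on $n$. Let $P$ be the projection that averages within cubes, $P^\perp=\mathrm{Id}-P$, and $\kappa=q/(q-1)$. If the mean is known, we take $\mu=0$ and $J=\mathrm{Id}$. Otherwise, the columns of $J$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^I$. Eigenvalues are listed in decreasing order.

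**Algorithm A1.**

Step 1: Average the within-cube sample variances to get $\widehat\sigma_i^2=\kappa\|P^\perp Y_i\|^2/n$, and put $\widehat D=\mathrm{diag}(\widehat\sigma_i^2)$.

Step 2: Form $\widehat V=J^\top(YY^\top/n-\widehat D)J$.

Step 3: Return $\widehat L=\#\{j:\lambda_j(\widehat V)>|\lambda_{\min}(\widehat V)|\}$.

The bias of $\widehat\sigma_i^2$ as an estimate of the average noise variance of image $i$ is
$$r=\mathrm E\,r_i,\qquad r_i=\kappa\|P^\perp X_i\|^2/n .$$

**Remark 1.** For a known mean, $\widehat V$ is the matrix of [17]. For an unknown mean, [17] centers the inner products but keeps the direction $\mathbf 1$. The quadratic form in that direction is $-\sum_i\widehat\sigma_i^2/I$. The cut-off is then at least the average estimated noise variance, and no longer tracks the noise eigenvalues, which are of order $\sqrt{I/n}$. We delete this artificial direction, and our theorems do not cover the version that keeps it.

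### 2.2. Asymptotics

We let $I\to\infty$ under the following conditions. Throughout, $\epsilon>0$ is an arbitrarily small fixed constant.

(C1) $L\ge0$ is fixed. The $\psi_i$ are independent $\mathcal N(0,\Gamma)$ with a fixed positive definite $\Gamma$. The eigenvalues of $\Phi^\top\Phi/n$ are bounded away from 0 and $\infty$, and $\|\mu\|^2/n$ is bounded.

(C2) The $Z_{is}$ are independent $\mathcal N(0,\sigma_{is}^2)$ and independent of the loadings, with $\epsilon\le\sigma_{is}^2\le1/\epsilon$. The images fall into groups of at least $\epsilon I$ members, and the map $s\mapsto\sigma_{is}^2$ is the same within each group.

(C3) $I^{1+\epsilon}\le n\le I^{1/\epsilon}$.

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process, that is, the limit of the rescaled largest eigenvalues of the Gaussian orthogonal ensemble. Let $\mathfrak a_1'$ be an independent copy of $\mathfrak a_1$.

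**Theorem 1.** *Assume (C1)–(C3) with $\sigma_{is}^2=\sigma^2$. Suppose that $n\ge I^{5/3+\epsilon}$ or that $|nr/(\sigma^2I)-1|\ge\epsilon$. Put*
$$\Delta=I^{1/6}n^{1/2}\Big(\frac In-\frac r{\sigma^2}\Big).$$
*Then $\Pr(\widehat L\ge L)\to1$, and the following hold.*

*(a) If $\Delta\to-\infty$, then $\Pr(\widehat L=L)\to1$.*

*(b) If $\Delta\to\tau\in\mathbb R$, then $\Pr(\widehat L-L\ge k)\to\Pr(\mathfrak a_k+2\tau>\mathfrak a_1')$ for every $k\ge1$.*

*(c) If $\Delta\to\infty$, then $\widehat L-L\to\infty$ in probability. If moreover $\Delta\ge I^\epsilon$, then*
$$\widehat L-L=\{1+o_p(1)\}\,\frac{4\sqrt2}{3\pi}\,\Delta^{3/2}.$$

*In particular, $\widehat L$ is consistent if and only if $\Delta\to-\infty$.*

**Remark 2.** The noise eigenvalues of $\widehat V$ fill an interval with center $\sigma^2I/n-r$, whose endpoints fluctuate on the scale $\sigma^2I^{-1/6}n^{-1/2}$. The index $\Delta$ is the ratio of these two quantities. For $r=0$ it equals $(I^{7/3}/n)^{1/2}$. The error probability then tends to $\Pr(\mathfrak a_1>\mathfrak a_1')=1/2$ if $n\gg I^{7/3}$, and to 1 if $n\ll I^{7/3}$.

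For heteroscedastic noise, let $N_0$ denote the matrix $YY^\top/n-\widehat D$ computed from $Z$ alone.

**Theorem 2.** *Assume (C1)–(C3).*

*(a) If $r\ge I^\epsilon(I/n+I^{-1/6}n^{-1/2})$, then $\Pr(\widehat L=L)\to1$. If in addition $r\le I^{-\epsilon}\sqrt{I/n}$, then $|\lambda_{\min}(\widehat V)|/\|N_0\|\to1$ in probability.*

*(b) If $n\ge I^{7/3+\epsilon}$ and $r\le I^{-1/6-\epsilon}n^{-1/2}$, then $\Pr(\widehat L=L)\to1/2$ and $\Pr(\widehat L>L)\to1/2$.*

**Remark 3.** Part (a) gives a range of biases in which the rule is consistent and its cut-off still matches, to first order, the unknown norm of the noise matrix. No variance map has to be estimated. By Theorem 1, the lower end of this range cannot be improved beyond the factor $I^\epsilon$.

## 3. Applications

### 3.1. Choice of the cubes

Take a regular grid in $[0,1]^d$. Let the mean and the orthonormal factors be fixed $C^1$ functions, not all constant. Suppose that the cubes have side of order $n^{-\delta/d}$ with $0<\delta\le1$, and that $I\asymp n^\iota$ with $0<\iota<1$.

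**Corollary 1.** *Assume (C1)–(C2) in this setting.*

*(i) If $2\delta/d<\min(1-\iota,\,1/2+\iota/6)$, then $\Pr(\widehat L=L)\to1$.*

*(ii) If $\iota<3/7$ and $2\delta/d>1/2+\iota/6$, then $\Pr(\widehat L=L)\to1/2$.*

*(iii) If $\iota>3/7$, $2\delta/d>1-\iota$ and the noise is white, then $\widehat L-L=\{1+o_p(1)\}\frac{4\sqrt2}{3\pi}I^{7/4}n^{-3/4}$.*

The three regions meet at $\iota=3/7$ and $2\delta/d=4/7$. Li et al. [17] require $3/4<\delta<1$. For $d\le2$ this gives $2\delta/d>4/7$, so with white noise the rule is inconsistent for every $\iota$; the case $\iota=3/7$ follows from Theorem 1. For $d=3$, region (i) is the window
$$4\delta-3<\iota<1-2\delta/3,$$
which is empty when $\delta\ge6/7$.

### 3.2. Dimensions of the brain image study

The study in [17] has $I=1377$ and $n=91\times109\times91$, which gives $\Delta\approx4.8-3170\,r/\sigma^2$. For white noise and negligible bias, the formula in Theorem 1(c) yields about six spurious factors. The index changes sign when the bias is about $0.15\%$ of the noise variance. These figures only illustrate the scales, and we have not reanalyzed the data.

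## 4. Conclusions

In our Gaussian model, the mirror rule succeeds when the variance estimate is biased enough to outweigh both the skewness and the edge fluctuations of the noise spectrum. Smaller cubes reduce that bias and can therefore spoil the count. We have proved the Airy law and the divergent phase only for white noise. We have not treated non-Gaussian or spatially correlated noise, nor the region where $n<I^{5/3+\epsilon}$ and $r\sim\sigma^2I/n$.

## Appendix A. Detailed proofs

The letters $c,C$ denote positive constants that may change from line to line. An event is *very likely* if its complement has probability $O(I^{-b})$ for every $b$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le I^{\epsilon'}\zeta$ is very likely for every $\epsilon'>0$, uniformly in any indices. All such variables whose expectations we take have polynomially bounded moments, so the bounds carry over to expectations.

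Put $y=\sqrt{I/n}$ and $\beta=r/y$, and note that $r\le C$. Since $r_i$ is a nonnegative quadratic polynomial in Gaussian variables,
$$r_i\prec r,\qquad \sum_i(r_i-r)\prec r\sqrt I,\qquad \widehat\sigma_i^2=\kappa\|P^\perp Z_i\|^2/n+r_i+O_\prec(\sqrt{r/n}).\tag{A.1}$$
Also $\sqrt{r/n}/y=\sqrt{\beta y/I}\le(\beta+y)I^{-1/2}$.

**Lemma 1.** *Let $M$ be symmetric and $(U,Q)$ orthogonal, where $U$ has $L$ columns. If $U^\top MU\succeq\lambda\,\mathrm{Id}$ and $\|Q^\top MQ\|\le\lambda/2$, then $\lambda_L(M)\ge\lambda$ and*
$$0\le\lambda_j(Q^\top MQ)-\lambda_{L+j}(M)\le2\|Q^\top MU\|^2/\lambda .$$

**Proof.** The bound on $\lambda_L$ and the left inequality follow from interlacing. For the right inequality, bound the cross term by Young's inequality. This shows that $M$ dominates the block diagonal matrix with blocks $(\lambda/2)\mathrm{Id}$ and $Q^\top MQ-(2\|Q^\top MU\|^2/\lambda)\mathrm{Id}$. □

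Let $W$ be a $p\times p$ white Wishart matrix with $\nu$ degrees of freedom, where $p=I-O(1)$ and $\nu=n-O(1)$. Put
$$A=\frac{W-n\,\mathrm{Id}}{\sqrt{nI}},\qquad \zeta_k=I^{2/3}\{\lambda_k(A)-2-y\},\qquad\zeta'=I^{2/3}\{y-2-\lambda_p(A)\}.$$
Replacing $(I,n)$ by $(p,\nu)$ changes $A$ and $y$ by $O_\prec(1/I)$. Under (C3), the rigidity theorem [3, Theorem 2.10] gives
$$\lambda_a(A)-\bar\lambda_a\prec I^{-2/3},\qquad 1\le a\le p,\tag{A.2}$$
where $\bar\lambda_a$ is the upper $a/p$ quantile of the density $\sqrt{4-(x-y)^2}/\{2\pi(1+yx)\}$. In particular, $2+y-\bar\lambda_a\asymp(a/I)^{2/3}$. This difference is asymptotic to $\{3\pi a/(2I)\}^{2/3}$ for $a=o(I)$, and the lower edge behaves in the same way.

For fixed $k$ we have $\zeta_k\rightsquigarrow\mathfrak a_k$ by [21, Theorem 1.4], and $\zeta'\rightsquigarrow\mathfrak a_1'$ by [10, Theorem I.1.1]. Both results allow $p/\nu\to0$. Asymptotic independence of the two edges is a known phenomenon; see, e.g., [4]. We prove it in the case we need.

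**Lemma 2.** *For fixed $k$, $(\zeta_k,\zeta')\rightsquigarrow(\mathfrak a_k,\mathfrak a_1')$.*

**Proof.** We normalize with $(p,\nu)$. By [8], $W$ has the eigenvalues of $BB^\top$, where $B$ is lower bidiagonal with independent entries $B_{jj}=\alpha_j\sim\chi_{\nu-j+1}$ and $B_{j+1,j}=\theta_j\sim\chi_{p-j}$. Let $A^0$ be the matrix $A$ obtained when each $\chi_m$ is replaced by $\sqrt m$.

Call a bidiagonal matrix *regular* if its entries are within $K=p^{1/100}$ of these values. Its matrix $A$ then satisfies $\|A-A^0\|\le CKp^{-1/2}$.

The off-diagonal entries of $A^0$ are $t_j=\{(1-(j-1)/\nu)(1-j/p)\}^{1/2}$. The diagonal entries are $y(1-2j/p)+O(1/p)$ for $j\ge2$, and $A^0_{11}=0$. Set $t_0=0$, $v_{p+1}=0$ and $\nabla v_j=v_{j+1}-v_j$. For a unit vector $v$,
$$v^\top A^0v=\sum_j(A^0_{jj}+t_j+t_{j-1})v_j^2-\sum_jt_j(\nabla v_j)^2\le2+y+\frac Cp-c\sum_j\frac jpv_j^2-\sum_jt_j(\nabla v_j)^2 .$$
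Taking $k$ separated tent functions supported in $[2,p^{1/3}]$ gives $\lambda_k(A^0)\ge2+y-Cp^{-2/3}$. Moreover, $t_j\ge1/2$ for $j\le p/2$. Hence the $k$th unit eigenvector $v$ of $A$, for any regular matrix, satisfies
$$\sum_{j>p/2}v_j^2+\|\nabla v\|^2\le CKp^{-1/2},\qquad\|v\|_\infty^2\le2\|\nabla v\|.\tag{A.3}$$
The same argument for $-A^0$, with $2-y$ in place of $2+y$, proves (A.3) for $\tilde u_j=(-1)^ju_j$, where $u$ is the lowest eigenvector.

The derivatives of an eigenvalue with eigenvector $v$ are
$$\partial_{\alpha_j}\lambda=\frac{2v_j(\alpha_jv_j+\theta_jv_{j+1})}{\sqrt{\nu p}},\qquad \partial_{\theta_j}\lambda=\frac{2v_{j+1}(\alpha_jv_j+\theta_jv_{j+1})}{\sqrt{\nu p}}.$$
The strong approximation of [16] gives $\chi_m^2=m+\sqrt{2m}\,g+O_\prec(1)$ with $g$ standard normal. Hence $\chi_m=\sqrt m+g/\sqrt2+O_\prec(m^{-1/2})$. Replace every entry by $\sqrt m+g/\sqrt2$ and integrate the derivatives along the connecting segment, which is very likely regular. The entries change by $O_\prec(p^{-1/2})$ for $j\le p/2$ and by $O_\prec(1)$ otherwise. By (A.3), $\lambda_k$ and $\lambda_p$ change by $O(K^2/p)=o(p^{-2/3})$. We may thus assume that all entries are Gaussian with variance $1/2$.

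Now take $v$ from one regular matrix and $u$ from another, whose entries are $\alpha_j',\theta_j'$. The inner product of the two gradients is
$$\frac4{\nu p}\sum_j(\alpha_jv_j+\theta_jv_{j+1})(\alpha_j'u_j+\theta_j'u_{j+1})(v_ju_j+v_{j+1}u_{j+1}).$$
The last factor has modulus $|v_j\tilde u_j-v_{j+1}\tilde u_{j+1}|$. The inner product is therefore at most
$$Cp^{-1}\big(\|v\|_\infty^2\|\nabla\tilde u\|+\|u\|_\infty^2\|\nabla v\|\big)\le CKp^{-3/2}$$
in absolute value. Recall the identity $\mathrm{cov}\{f(g),h(g)\}=\int_0^1\mathrm E\langle\nabla f(g),\nabla h(g_t)\rangle\,dt$, where $g$ and $g_t$ are standard normal vectors with correlation $t$. For bounded Lipschitz $\varphi_1,\varphi_2$, it gives
$$\mathrm{cov}\{\varphi_1(\zeta_k),\varphi_2(\zeta')\}=O(Kp^{4/3-3/2})\to0 .\qquad\square$$

**Proof of Theorem 1.** Rescale so that $\sigma=1$. Then $\Delta=I^{2/3}(y-\beta)$. Put $\eta=I^{-2/3}+|y-\beta|$.

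*Step 1: reduction.* We may argue along subsequences. If $\beta\ge I^{-\epsilon/4}$, then $\Delta\to-\infty$ and the conclusion follows from Theorem 2(a), whose proof is independent of this one. So assume $\beta<I^{-\epsilon/4}$. The hypothesis implies that $|y-\beta|\ge c\beta$ or $\beta\le2y\le2I^{-1/3-\epsilon/2}$. In both cases
$$\beta^2\le I^{-c}\eta .\tag{A.4}$$

*Step 2: removing the factors.* Let $\Pi$ project on the columns of $\Phi$, and put $Z'=Z(\mathrm{Id}-\Pi)$. Then
$$\widehat V=J^\top Y\Pi Y^\top J/n+J^\top NJ,\qquad N=Z'Z'^\top/n-\widehat D,\qquad\|N\|\prec y+r .$$
The first term very likely has rank $L$, with nonzero eigenvalues at least $cI$. Apply Lemma 1 with $U$ spanning its range, and absorb $J$ into $Q$. Then $Q$ is an $I\times p$ matrix with orthonormal columns, $p\ge I-L-1$, and it depends only on $(\Psi,Z\Pi)$. This pair is independent of $Z'$, and we condition on it. The matrix $W=Q^\top Z'Z'^\top Q$ is Wishart with $\nu=n-L$.

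Conditioning on $Z\Pi$ also shows that $\|P^\perp Z_i\|^2-\|P^\perp Z_i'\|^2\prec1$. Define
$$R=\mathrm{diag}(r_i-r)/y,\qquad H=(\kappa Z'P^\perp Z'^\top-n\,\mathrm{Id})/\sqrt{nI},\qquad D=\mathrm{diag}(H_{ii}).$$
Lemma 1 and (A.1) give $\lambda_L(\widehat V)\ge cI$ and, uniformly in $k$,
$$\lambda_{L+k}(\widehat V)/y=\lambda_k\{A-Q^\top(R+D)Q\}-\beta+O_\prec\{I^{-1}+(\beta+y)I^{-1/2}\}.\tag{A.5}$$
By (A.4), the error is $o_p(\eta)$. Since $\kappa\,\mathrm{tr}P^\perp=n$, Gaussian concentration gives
$$\|H\|\prec1,\qquad\|D\|\prec I^{-1/2},\qquad\mathrm{tr}(Q^\top HQ)\prec1 .$$

*Step 3: the diagonal acts only through its mean.* Weyl's inequality is too crude here, so we use a weighted bound in the spirit of relative perturbation theory [14]. By rotation invariance we can write $Z'=QOZ_2+Z_1$. Here $Q^\top Z_1=0$, the matrix $Z_2Z_2^\top$ is diagonal with decreasing entries, and $O$ is Haar distributed on $SO(p)$ and independent of $(Z_1,Z_2)$.

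Put $\hat a=\min(a,p+1-a)$, $w_a=\eta+(\hat a/I)^{2/3}$ and $\mathsf w=\mathrm{diag}(w_a)$. We claim that, with probability tending to 1,
$$\|\mathsf w^{-1/2}O^\top Q^\top(R+D)QO\,\mathsf w^{-1/2}\|\le I^{-c}=:\varepsilon .\tag{A.6}$$
Split the indices into the sets $\{a:k\le\hat a<2k\}$ for $k\in\{1,2,4,\dots\}$. There are $O(\ln^2I)$ blocks $(k,l)$, so it suffices to bound each block with $l\le k$.

Consider $R$ first. For fixed unit vectors $u,v$, the function $u^\top O^\top Q^\top RQOv$ is $2\|R\|$-Lipschitz in $O$. By (A.1), $\|R\|\prec\beta$ and the mean of this function is $O_\prec(\beta I^{-1/2})$. Concentration on $SO(p)$ [18, Chapter 5] and a net of size $e^{Ck}$ bound the norm of the block by $O_\prec(\beta\sqrt{k/I})$. The weights divide this by at least $c(k/I)^{1/3}\eta^{1/2}$. The result is $O_\prec(\beta\eta^{-1/2})$, which is polynomially small by (A.4).

Now consider $D$, which depends on $O$. Put $x_i=O^\top Q^\top e_i$. An entry of $O^\top Q^\top DQO$ is
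$$f(O)=\sum_ix_{ia}x_{ib}H_{ii},\qquad H_{ii}=x_i^\top H_2x_i+2x_i^\top h_i+c_i .$$
Here
$$H_2=O^\top Q^\top HQO,\qquad h_i=O^\top Q^\top H(\mathrm{Id}-QQ^\top)e_i,\qquad c_i=e_i^\top(\mathrm{Id}-QQ^\top)H(\mathrm{Id}-QQ^\top)e_i$$
are functions of $(Z_1,Z_2)$ only, and $\sum_i|c_i|\le(L+1)\|H\|$. Each $x_i$ is uniform on a sphere of radius at most 1. Hence
$$\mathrm E_Of=\sum_i\|x_i\|^4\,\frac{\delta_{ab}\,\mathrm{tr}H_2+2(H_2)_{ab}}{p(p+2)}+\frac{\delta_{ab}}p\sum_i\|x_i\|^2c_i\prec I^{-1}.$$
Since $\|H_2x_i+h_i\|\le\|H\|$, the gradient in the Frobenius norm satisfies
$$\|\nabla f\|\le2\|D\|+2\|H\|\max_i|x_{ia}|\prec I^{-1/2}.$$
The Poincaré inequality on $SO(p)$ has constant $C/p$ [18]. Thus $\mathrm Ef^2\le I^{-2+\epsilon'}$ for every $\epsilon'>0$.

Bound each block both by its Frobenius norm and by $\|D\|$. By Markov's inequality, with probability tending to 1 all blocks have norm at most
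$$I^{\epsilon'-1/2}\min\{1,(kl/I)^{1/2}\}\le I^{\epsilon'-1/2}(kl/I)^{1/3}.$$
The weights divide this by at least $c(kl)^{1/3}I^{-2/3}$, which leaves $CI^{\epsilon'-1/6}$. This proves (A.6).

*Step 4: comparing the edges.* Let $\Lambda=O^\top AO=\mathrm{diag}(\lambda_a)$. By (A.6), the perturbed matrix in (A.5) lies between $\Lambda-\varepsilon\mathsf w$ and $\Lambda+\varepsilon\mathsf w$ in this basis. Fix $C$ and let $k\le CI\eta^{3/2}$. Its $k$th eigenvalue is then at least $\lambda_k-\varepsilon w_k$ and at most $\max_{a\ge k}(\lambda_a+\varepsilon w_a)$.

If $w_a\le\varepsilon^{-1/2}\eta$, the $a$th term of this maximum is at most $\lambda_k+\varepsilon^{1/2}\eta$. Otherwise (A.2) gives $\lambda_k-\lambda_a\ge cw_a\ge\varepsilon w_a$. So the $k$th eigenvalue moves by $o_p(\eta)$, and the same argument applies to the smallest one. Consequently $\lambda_{\min}(\widehat V)/y\to-2$ in probability, $\Pr(\widehat L\ge L)\to1$, and
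$$I^{2/3}\{\lambda_{L+k}(\widehat V)+\lambda_{\min}(\widehat V)\}/y=\zeta_k-\zeta'+2\Delta+o_p(1+|\Delta|).$$
When $\lambda_{\min}(\widehat V)<0$, we have $\widehat L\ge L+k$ exactly if the left side is positive. Lemma 2 and the continuity of the law of $\mathfrak a_1'$ now give (a), (b) and the first part of (c).

If $\Delta\ge I^\epsilon$, take $k=\lfloor t\Delta^{3/2}\rfloor$ with $t>0$ fixed. By (A.2), the right side equals $\Delta\{2-(3\pi t/2)^{2/3}+o_p(1)\}$. Its sign changes at $t=4\sqrt2/(3\pi)$, which completes (c). Finally, the Tracy–Widom law has full support, so the limit in (b) is positive for $k=1$ and every $\tau$. This proves the last assertion. □

For Theorem 2, put $\Sigma_i=\mathrm{diag}_s(\sigma_{is}^2)$. The next lemma exposes one image at a time, as Bubeck and Ganguly [6] do in their entropy bound.

**Lemma 3.** *Under (C2)–(C3), there is a symmetric matrix $G$, independent of the loadings, with $\|N_0/y-G\|=O_p(y)$. Its entries on and above the diagonal are independent centered Gaussian variables. Their variances are $s_{ij}=\mathrm{tr}(\Sigma_i\Sigma_j)/(nI)$ for $i\ne j$, while $s_{ii}\le C/I$ depends only on the group of $i$.*

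**Proof.** It suffices to approximate $nN_0$ within $O_p(I)$. Write $Z_i=\Sigma_i^{1/2}\xi_i$, and let $F_i$ have the rows $Z_j^\top\Sigma_i^{1/2}$ for $j<i$. Above the diagonal, the $i$th column of $nN_0$ is
$$F_i\xi_i=(F_iF_i^\top)^{1/2}g_i,$$
where $g_i$ is standard normal and independent of the earlier images.

The matrix $T_i^2=\mathrm EF_iF_i^\top$ is diagonal, with entries $\mathrm{tr}(\Sigma_i\Sigma_j)\asymp n$. Bernstein's inequality and a net show that $\|F_iF_i^\top-T_i^2\|\le C\sqrt{nI}$ is very likely. On this event $\mathcal E_i=(F_iF_i^\top)^{1/2}-T_i$ has norm at most $C\sqrt I$, because $T_i\succeq c\sqrt n\,\mathrm{Id}$. Set $\mathcal E_i=0$ when this bound fails, which very likely changes nothing.

For unit vectors $u,v$, the sum $\sum_iv_iu_{<i}^\top\mathcal E_ig_i$ is a martingale with conditionally Gaussian increments and total conditional variance at most $CI$. A net shows that the triangular matrix with columns $\mathcal E_ig_i$ has norm $O_p(I)$. We may therefore replace the columns by $T_ig_i$.

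The $i$th diagonal entry is $\xi_i^\top M_i\xi_i$, where $M_i=\Sigma_i^{1/2}(\mathrm{Id}-\kappa P^\perp)\Sigma_i^{1/2}$ has trace 0 and bounded norm. Let $\Pi_i$ project on the rows of $F_i$. With a fresh standard normal vector $\xi_i''$, put $\xi_i'=(\mathrm{Id}-\Pi_i)\xi_i+\Pi_i\xi_i''$. All the $g_i$ and $\xi_i'$ are then independent standard normal vectors.

Replacing $\xi_i$ by $\xi_i'$ changes the entry by $(\xi_i-\xi_i')^\top M_i(\xi_i+\xi_i')$. The two vectors are conditionally independent and $\Pi_i$ has rank below $I$, so this change has second moment $O(I)$.

By [22], a sum of independent centered variables $\upsilon_l$ is within $C(\sum_l\mathrm E\upsilon_l^4/\sum_l\mathrm E\upsilon_l^2)^{1/2}$, in quadratic Wasserstein distance, of the normal law with the same variance. After diagonalizing $M_i$, we can thus replace each $\xi_i'^\top M_i\xi_i'$ independently by an $\mathcal N(0,2\,\mathrm{tr}M_i^2)$ variable with $L^2$ error $O(1)$. The largest of the $I$ diagonal errors is $O_p(I)$. □

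We use the results of [1, Corollaries 1.11 and 1.14, Theorem 4.1] on Wigner-type matrices. They apply to $G$ if the solution of
$$-1/m_i=z+\sum_js_{ij}m_j,\qquad\mathrm{Im}\,z>0,\quad\mathrm{Im}\,m_i>0,$$
is uniformly bounded. By uniqueness, $m_i$ is constant on groups. Taking imaginary parts then gives $\mathrm{Im}\,m_i/|m_i|^2\ge c\,\mathrm{Im}\,m_i$, which is the required bound.

The conclusions are as follows. There is a deterministic $\omega\asymp1$ such that, for each fixed $k$ and uniformly in $j$,
$$\lambda_k(G)-\omega\prec I^{-2/3},\qquad\lambda_j(G)\le\omega-c(j/I)^{2/3}+O_\prec(I^{-2/3}).\tag{A.7}$$
The same holds for $-G$, which has the same law. All coordinates of all unit eigenvectors are $O_\prec(I^{-1/2})$.

**Proof of Theorem 2.** We may take $\epsilon<1/2$. Apply Lemma 1 with $U$ spanning the columns of $J^\top\Psi$. Very likely $U^\top\widehat VU\succeq cI\,\mathrm{Id}$. Since $\|Z\Phi\|\prec\sqrt{nI}$ and $\|N_0\|\prec y$, the off-diagonal block has norm $O_\prec(I/\sqrt n+y+r)$. Absorb $J$ into $Q$, which is now independent of $G$. By (A.1) and Lemma 3, for every $\epsilon'>0$ and uniformly in $j$,
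$$\lambda_{L+j}(\widehat V)/y=\lambda_j\big[Q^\top\{G-\mathrm{diag}(r_i/y)\}Q\big]+O_p\{I^{\epsilon'}(y+\beta I^{-1/2})\}.\tag{A.8}$$
As $\lambda_L(\widehat V)\ge cI$, it follows that $\Pr(\widehat L\ge L)\to1$.

(a) Here $\beta\ge I^\epsilon(y+I^{-2/3})$. The largest eigenvalue of the matrix in (A.8) is at most $\omega+O_\prec(I^{-2/3})$. To bound the smallest, choose a unit vector $u$ in both the range of $Q$ and the span of the $L+2$ lowest eigenvectors of $G$. Then
$$u^\top Gu\le-\omega+O_\prec(I^{-2/3}),\qquad u_i^2\prec1/I .$$
The Carbery–Wright inequality [7] gives $\Pr(r_i\le tr)\le C\sqrt t$. So only $O_p(I^{1-\epsilon/4})$ indices have $r_i\le I^{-\epsilon/2}r$, and they carry a vanishing part of the mass of $u$. Hence $\sum_iu_i^2r_i/y\ge I^{-\epsilon/2}\beta/2$ with probability tending to 1.

This term dominates all the errors, so $\lambda_{L+1}(\widehat V)+\lambda_{\min}(\widehat V)<0$ and $\widehat L=L$. If also $\beta\le I^{-\epsilon}$, then (A.7), (A.8) and interlacing show that $|\lambda_{\min}(\widehat V)|/y$ and $\|N_0\|/y$ both equal $\omega+o_p(1)$.

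(b) Put $S=Q^\top GQ$ and $F=\lambda_1(S)+\lambda_p(S)$. By interlacing, $S$ and $-S$ satisfy (A.7). By (A.8),
$$\{\lambda_{L+1}(\widehat V)+\lambda_{\min}(\widehat V)\}/y=F+O_p(I^{-2/3-\epsilon/4}).$$
The law of $F$ is symmetric. It therefore suffices to show that $\Pr(|F|<t)\to0$ for $t=I^{-2/3-\epsilon/8}$. We use the integration by parts bound for densities from Malliavin calculus [19].

Let $\epsilon'=\epsilon/20$ and $\rho=I^{-2/3+\epsilon'}$. Choose a smooth nondecreasing function $\chi$ that equals 0 below $\omega-2\rho$ and 1 above $\omega-\rho$, with $\chi'\le C/\rho$. Put $\Xi=Q\chi(S)Q^\top$, and let $v$ be $\Xi$ with its diagonal set to zero. We regard $v$ as a vector field in the off-diagonal entries of $G$, which have variances at least $c/I$.

Let $\mathsf d$ be the Gaussian divergence of $v$, so that for bounded Lipschitz $\varphi$,
$$\mathrm E\{\varphi'(F)\langle\nabla F,v\rangle\}=\mathrm E\{\varphi(F)\,\mathsf d\}.\tag{A.9}$$
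The Jacobian of $S\mapsto\chi(S)$ is self-adjoint, and its eigenvalues are the divided differences $\chi[\lambda_a,\lambda_b]$ at the eigenvalues of $S$. The Skorokhod isometry therefore gives
$$\mathrm E\,\mathsf d^2\le CI\,\mathrm E\,\mathrm{tr}\chi(S)^2+\mathrm E\sum_{a,b}\chi[\lambda_a,\lambda_b]^2 .$$

By (A.7), very likely at most $CI^{3\epsilon'/2}$ eigenvalues exceed $\omega-4\rho$. A divided difference between two of them is at most $C/\rho$. Between one of them and any remaining $\lambda_b$, it is at most $C(I/b)^{2/3}$. All others vanish. Hence $\mathrm E\,\mathsf d^2\le CI^{4/3+3\epsilon'}$.

Let $u,u'$ be the images under $Q$ of the two extreme eigenvectors of $S$. Then
$$\langle\nabla F,v\rangle=\chi(\lambda_1)+\chi(\lambda_p)-\sum_i(u_i^2+u_i'^2)\,\Xi_{ii}\ge-2 .$$
We show that this quantity is very likely at least $1/2$. Very likely $\chi(\lambda_1)=1$ and $G\preceq(\omega+\rho)\mathrm{Id}$. Any unit vector $x$ in the range of $\Xi$ has $x^\top Gx\ge\omega-2\rho$. Its mass on the eigenvalues of $G$ below $\omega-I^{-1/2}$ is thus at most $3\rho I^{1/2}=o(1)$. The other $O(I^{1/4})$ eigenvectors have coordinates $O_\prec(I^{-1/2})$. Hence $\|x\|_\infty=o(1)$ uniformly in $x$, and so $\max_i\Xi_{ii}=o(1)$, as required.

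Finally, take $\varphi(x)=\max\{-t,\min(x,t)\}$ in (A.9). This yields
$$\Pr(|F|<t)\le2t\,\mathrm E|\mathsf d|+o(1)\le CI^{3\epsilon'/2-\epsilon/8}+o(1)\to0 .\qquad\square$$

**Proof of Corollary 1.** Let each cube have $\ell\ge2$ voxels per side. An affine function with gradient $g$ has within-cube sample variance $\kappa(\ell^2-1)n^{-2/d}\|g\|^2/12$. By uniform continuity of the gradients,
$$r=\{1+o(1)\}\,\frac{\kappa(\ell^2-1)}{12\,n^{2/d}}\int\mathrm E\|\nabla X_1\|^2\asymp n^{-2\delta/d}.$$
Parts (i) and (ii) now follow from Theorem 2. In part (iii), $nr/I\to0$ and $\Delta\sim I^{7/6}n^{-1/2}$ grows polynomially, so Theorem 1(c) applies. □

## References

[1] O.H. Ajanki, L. Erdős, T. Krüger, Universality for general Wigner-type matrices, Probab. Theory Related Fields 169 (2017) 667–727.

[2] Z.D. Bai, Y.Q. Yin, Convergence to the semicircle law, Ann. Probab. 16 (1988) 863–875.

[3] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin, Isotropic local laws for sample covariance and generalized Wigner matrices, Electron. J. Probab. 19 (2014), no. 33.

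[4] F. Bornemann, Asymptotic independence of the extreme eigenvalues of Gaussian unitary ensemble, J. Math. Phys. 51 (2010) 023514.

[5] S. Bubeck, J. Ding, R. Eldan, M.Z. Rácz, Testing for high-dimensional geometry in random graphs, Random Structures Algorithms 49 (2016) 503–532.

[6] S. Bubeck, S. Ganguly, Entropic CLT and phase transition in high-dimensional Wishart matrices, Int. Math. Res. Not. (2018) 588–606.

[7] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001) 233–248.

[8] I. Dumitriu, A. Edelman, Matrix models for beta ensembles, J. Math. Phys. 43 (2002) 5830–5847.

[9] Z. Fan, I.M. Johnstone, Tracy–Widom at each edge of real covariance and MANOVA estimators, Ann. Appl. Probab. 32 (2022) 2967–3003.

[10] O.N. Feldheim, S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, Geom. Funct. Anal. 20 (2010) 88–123.

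[11] S. Golovkine, E. Gunning, A.J. Simpkin, N. Bargary, On the use of the Gram matrix for multivariate functional principal components analysis, arXiv:2306.12949.

[12] D. Hong, Y. Sheng, E. Dobriban, Selecting the number of components in PCA via random signflips, arXiv:2012.02985.

[13] T. Jiang, D. Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, J. Theoret. Probab. 28 (2015) 804–847.

[14] M. Jirak, M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, Adv. Math. 412 (2023) 108808.

[15] A. Kneip, K.J. Utikal, Inference for density families using functional principal component analysis, J. Amer. Statist. Assoc. 96 (2001) 519–542.

[16] J. Komlós, P. Major, G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. II, Z. Wahrsch. Verw. Gebiete 34 (1976) 33–58.

[17] Y. Li, C. Huang, W.K. Härdle, Spatial functional principal component analysis with applications to brain image data, J. Multivariate Anal. 170 (2019) 263–274.

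[18] E.S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[19] D. Nualart, The Malliavin Calculus and Related Topics, second ed., Springer, 2006.

[20] A. Onatski, Determining the number of factors from empirical distribution of eigenvalues, Rev. Econ. Stat. 92 (2010) 1004–1016.

[21] J.A. Ramírez, B. Rider, B. Virág, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011) 919–944.

[22] E. Rio, Upper bounds for minimal distances in the central limit theorem, Ann. Inst. Henri Poincaré Probab. Stat. 45 (2009) 802–817.

[23] R. Sibson, Studies in the robustness of multidimensional scaling: Perturbational analysis of classical scaling, J. R. Stat. Soc. Ser. B 41 (1979) 217–229.
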